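# A Short Competitive Analysis of Dynamic Provisioning in Data Centers with On-site Power Production

Claude

*Autonomous unpublished manuscript*

## Abstract

A data center with its own generators must decide online how many servers and how many generators to run. Tu, Lu, Chen and Sitaraman proposed the algorithm DCMON for this problem and bounded its competitive ratio. Their model has identical servers, identical generators, convex nondecreasing power consumption and an exact look-ahead window. We give a short, self-contained proof of their bound, in its sharper form, for the same algorithm and model. We fix two details that the original leaves unspecified: the algorithm recognizes the end of the horizon once it enters the window, and the generators' window is rounded up to a whole number of slots.

The proof compares the generators with the option of leaving them off, so it never constructs an offline optimal schedule. It also gives a smaller ratio. Without look-ahead, the bound falls from $6\rho-4$ to $4\rho-2$, where $\rho>1$ is the ratio of the highest grid price to the lowest on-site price.

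## 1. Introduction

Energy is a major operating expense of a data center, and a *hybrid* data center can reduce it in two ways. It can switch off idle servers, and it can run on-site generators when the grid is expensive. Both kinds of equipment are costly to start. The decisions also interact, because the servers create the demand that the generators serve.

Tu, Lu, Chen and Sitaraman [8] formalized this as the data center cost minimization problem (**DCM**). Their algorithm **DCMON** schedules the servers by a break-even rule, **GCSR**, and passes the resulting demand to the generator scheduler **CHASE** of [5].

**Online vs. Offline Algorithms.** An online algorithm sees only $w$ slots ahead. Its competitive ratio is the worst-case ratio of its cost to that of the best schedule chosen in hindsight. The main theorem of [8], its Theorem 8, bounds this ratio for DCMON by

$$
\frac{P_{\max}(2-\alpha_s)}{c_o+c_m/L}\left[1+\frac{2(LP_{\max}-Lc_o-c_m)}{LP_{\max}+\alpha_gP_{\max}\left(L-\frac{c_m}{P_{\max}-c_o}\right)}\right]. \tag{1}
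$$

Here $P_{\max}$ is the highest grid price, $L,c_o,c_m$ describe a generator, and $\alpha_s,\alpha_g$ are normalized window sizes. We abbreviate (1) as $\rho(2-\alpha_s)(1+\gamma)$.

The original proof draws on all seven appendices of [8]. It determines optimal offline schedules for one server and for one generator, the latter through four types of "critical segments". It then shows that these schedules can be stacked without loss, and passes from DCMON to the joint optimum through several intermediate schedules.

**Our Contributions.** The factor $\rho$ in (1) already pays for never using a generator. It therefore suffices to show that CHASE is not much worse than leaving the generators off, which can be read from its own trajectory. Under the assumptions and the two conventions of Section 2, we obtain the following.

- We compare CHASE with grid-only operation (Theorem 2). One estimate covers both switching on and switching off. No offline generator schedule, classification of segments or exchange argument is needed.
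- We combine this with a ski-rental count for the servers (Theorem 1) and obtain (1) in three lines (Theorem 3). No earlier result is used without proof.
- The same lines give a bound strictly below (1) whenever $\alpha_s<1$ (Table 1).

| Bound for DCMON | Tu et al. [8] | Theorem 3 |
|---|---|---|
| No look-ahead | $6\rho-4$ | $4\rho-2$ |
| With look-ahead | $\rho(2-\alpha_s)(1+\gamma)$ | $\rho\max\{1+\gamma,\ 1+(1-\alpha_s)(1+\gamma)\}$ |

*Table 1: Upper bounds on the competitive ratio.*

## 2. The Data Center Cost Minimization Problem

### 2.1 Model Assumptions

We use the model of [8], with time slots $1,\dots,T$.

**Workload and servers.** The workload in slot $t$ is $a(t)\ge0$, and it requires an integer number $x(t)\ge a(t)$ of active servers. The total power consumption is $d_t(x(t))$, where $d_t$ is nonnegative, nondecreasing and convex. The function $d_t$ may depend on $a(t)$, and it includes cooling and power conditioning. Starting a server costs $\beta_s>0$. As in [8], $d_{\min}=\min_t\{d_t(1)-d_t(0)\}$ is treated as a known parameter.

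**Grid.** The unit price in slot $t$ is $p(t)$, with $0\le P_{\min}\le p(t)\le P_{\max}$.

**Generators.** There are $N$ generators of capacity $L$, of which $y(t)$ are active. Each costs $\beta_g>0$ to start, $c_m\ge0$ per active slot and $c_o\ge0$ per unit of output. We assume $0<c_o+c_m/L<P_{\max}$.

### 2.2 Problem Formulation

With $y$ active generators and grid price $p$, the cheapest way to meet demand $e$ costs

$$
\psi(y,p,e)=pe+c_my-[p-c_o]^+\min\{e,Ly\}.
$$

All schedules equal $0$ at time $0$. The number of startups of a schedule $z$ is $V(z)=\sum_{t=1}^T[z(t)-z(t-1)]^+$. Problem **DCM** is to minimize

$$
C(x,y)=\sum_{t=1}^T\psi\big(y(t),p(t),d_t(x(t))\big)+\beta_sV(x)+\beta_gV(y)
$$

over integer schedules with $x(t)\ge a(t)$ and $0\le y(t)\le N$. The *grid bill* of $x$ is $E(x)=\sum_{t=1}^Tp(t)d_t(x(t))$, so that

$$
C(x,0)=E(x)+\beta_sV(x).
$$

At time $t$, an online algorithm knows the input up to slot $t+w$, where $w\ge0$ is an integer. Define

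$$
\kappa=1-\frac{c_o}{P_{\max}},\qquad \theta=\kappa-\frac{c_m}{LP_{\max}},\qquad \rho=\frac1{1-\theta}=\frac{P_{\max}}{c_o+c_m/L},
$$

$$
\Delta_s=\frac{\beta_s}{d_{\min}P_{\min}},\qquad \alpha_s=\min\Big\{1,\frac w{\Delta_s}\Big\},\qquad \alpha_g=\frac{c_m}{\beta_g}[w-\Delta_s]^+,\qquad \gamma=\frac{2}{1/\theta+\alpha_g/\kappa},
$$

with $\Delta_s=\infty$ if $d_{\min}P_{\min}=0$. Note that $0<\theta\le\kappa$. We have

$$
LP_{\max}-Lc_o-c_m=\theta LP_{\max}\qquad\text{and}\qquad L-\frac{c_m}{P_{\max}-c_o}=\frac{L\theta}{\kappa},
$$

so (1) equals $\rho(2-\alpha_s)(1+\gamma)$.

### 2.3 Two Conventions

**End of the horizon.** The pseudocode in [8] reads slots up to $t+w$ even when these lie beyond $T$. We use the all-off terminal state of the offline formulation in [8]: slot $T+1$ has no workload, and keeping anything on in it is infinitely expensive. Windows stop at this slot, and the algorithm learns of it only when it enters the window. This affects only the last $w$ decisions. Section 4 shows that some such convention is necessary.

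**Rounding.** DCMON gives CHASE a window of $[w-\Delta_s]^+$ slots. If this is not an integer, we round it up. Section 5.2 checks that the required inputs are available. Rounding down gives the same results with the rounded window in the definition of $\alpha_g$.

## 3. The Benefit of On-site Generation

The constants $\theta$ and $\kappa$ limit the fraction of the grid bill that generators can save, after and before paying $c_m$ respectively.

**Proposition 1.** *For $e,y\ge0$ and $0\le p\le P_{\max}$, the saving $\sigma=pe-\psi(y,p,e)$ satisfies*

$$
\sigma\le\theta pe\qquad\text{and}\qquad\sigma+c_my\le\kappa pe. \tag{2}
$$

*Consequently, $C(x,0)\le\rho\,C(x,y)$ for all feasible $(x,y)$.*

*Proof.* Let $z=\min\{e,Ly\}$. Since $[p-c_o]^+\le\kappa p$, we have $\sigma+c_my\le\kappa pz$. Subtracting $c_my\ge c_mz/L\ge(\kappa-\theta)pz$ gives $\sigma\le\theta pz$. As $z\le e$, this proves (2). The first inequality in (2) says that $pe\le\rho\,\psi(y,p,e)$. Sum it over the slots and add the startup costs, using $\rho\ge1$. ∎

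## 4. Online Algorithms for On-Grid Data Centers

GCSR controls each server separately. Server $i\ge1$ is *busy* in slot $t$ if $a(t)>i-1$, and *idle* otherwise. Its *running cost* is

$$
k_i(t)=p(t)\big(d_t(i)-d_t(i-1)\big).
$$

By convexity, $k_i(t)$ is nondecreasing in $i$ and is at least $d_{\min}P_{\min}$. Slot $T+1$ is idle, with $k_i(T+1)=\infty$.

> **Algorithm 1: GCSR [8], for server $i$ in slot $t$.**
> 1. If the server is busy, set $x_i(t)=1$.
> 2. Otherwise, let $t_0$ be the first slot of the current run of idle slots. Set $x_i(t)=0$ if, for some $\tau\in[t,t+w]$, the slots $t_0,\dots,\tau$ are all idle and have total running cost at least $\beta_s$.
> 3. In the remaining case, set $x_i(t)=x_i(t-1)$.

The output is $x^{on}=\sum_ix_i$. Each startup is followed by at most $(1-\alpha_s)\beta_s$ of wasted idling. The next theorem records this, with $F$ standing for the necessary running cost and $W$ for the startup cost.

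**Theorem 1.** *In the setting of Section 2, for every input there are $F,W\ge0$ such that*

$$
E(x^{on})\le F+(1-\alpha_s)W,\qquad\beta_sV(x^{on})\le W,
$$

*and $F+W\le C(x,0)$ for every feasible $x$. In particular, GCSR is $(2-\alpha_s)$-competitive when there are no generators.*

*Proof.* See Appendix A. ∎

**Remark.** The analysis in [8] omits the cost of the final idle interval. If that cost is counted and windows are merely cut off at $T$, then (1) can fail. Take $T=w=2$, $a=(1,0)$, $p\equiv P_{\min}=P_{\max}$ and $p\,d_t(x)=\beta_sx/2$, so that $\alpha_s=1$. The server would stay on in slot 2, giving a ratio of at least $4/(3\rho)$. Yet both $\rho$ and (1) tend to $1$ as $\theta\to0$.

Tu et al. also prove a lower bound that matches $2-\alpha_s$ in the limit $\Delta_s\to\infty$. We include a version for completeness. It is not used below.

**Proposition 2.** *If $N=0$ and $\Delta_s<\infty$, every deterministic online algorithm with window $w$ has competitive ratio at least $2-\alpha_s-2/\Delta_s$.*

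*Proof.* See Appendix C. ∎

## 5. Online Algorithms for Hybrid Data Centers

### 5.1 Comparing CHASE with the Grid

Given a server schedule $x$, CHASE divides the demand $e(t)=d_t(x(t))$ among the generators. Generator $i$ receives the share

$$
e_i(t)=\min\{L,[e(t)-(i-1)L]^+\}.
$$

The grid bill for this share, and the saving from having the generator on, are

$$
h_i(t)=p(t)e_i(t),\qquad r_i(t)=h_i(t)-\psi(1,p(t),e_i(t))=[p(t)-c_o]^+e_i(t)-c_m.
$$

CHASE accumulates the savings in a counter clipped to $[0,\beta_g]$:

$$
S_i(0)=0,\qquad S_i(t)=\min\{\beta_g,[S_i(t-1)+r_i(t)]^+\}\quad(1\le t\le T).
$$

The terminal convention gives $S_i(T+1)=0$. In the notation of [8], $S_i=R_i+\beta_g$.

> **Algorithm 2: CHASE [5, 8] with window $\omega$, for generator $i$ in slot $t$.**
> 1. Find the first $\tau\in[t,t+\omega]$ with $S_i(\tau)\in\{0,\beta_g\}$.
> 2. If there is none, set $y_i(t)=y_i(t-1)$.
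> 3. Otherwise, set $y_i(t)=1$ if $S_i(\tau)=\beta_g$, and $y_i(t)=0$ if $S_i(\tau)=0$.

The output is $y^{on}=\sum_{i=1}^Ny_i$.

Between consecutive zeros of its counter, a generator runs at most once. A run that takes the counter from $0$ to $\beta_g$ pays for its own startup. A run can therefore lose money only by starting above $0$ or by stopping below $\beta_g$. Either event requires the counter to stay positive for a whole window, and this forces a large grid bill.

**Theorem 2.** *In the setting of Section 2, for every server schedule $x$ and every integer $\omega\ge0$, CHASE satisfies*

$$
C(x,y^{on})\le C(x,0)+\gamma_\omega E(x),\qquad\text{where}\quad\gamma_\omega=\frac{2}{1/\theta+\omega c_m/(\kappa\beta_g)}.
$$

*Proof.* See Appendix B. ∎

### 5.2 Combining GCSR and CHASE

DCMON runs GCSR with window $w$. It then runs CHASE on the demand of $x^{on}$ with window $\omega=\lceil[w-\Delta_s]^+\rceil$.

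This is an online algorithm. If $\omega=0$, there is nothing to check. Otherwise $\omega=w-\lfloor\Delta_s\rfloor$. Any $\lfloor\Delta_s\rfloor+1$ slots have total running cost above $\beta_s$, so $x^{on}(\tau)$ is determined by the input up to slot $\tau+\lfloor\Delta_s\rfloor$. Hence the demand up to slot $t+\omega$ is known at time $t$.

**Theorem 3.** *Under the assumptions and conventions of Section 2, the competitive ratio of DCMON is at most*

$$
\rho\lambda,\qquad\text{where}\quad\lambda=\max\{1+\gamma,\ 1+(1-\alpha_s)(1+\gamma)\}.
$$

*In particular, it is at most (1), which in turn is at most*

$$
\frac{P_{\max}(2-\alpha_s)}{c_o+c_m/L}\left[1+2\,\frac{P_{\max}-c_o}{P_{\max}(1+\alpha_g)}\right]. \tag{3}
$$

*Proof.* Since $\omega c_m/\beta_g\ge\alpha_g$, we have $\gamma_\omega\le\gamma$. For every feasible $(x,y)$,

$$
\begin{aligned}
C(x^{on},y^{on})&\le(1+\gamma)E(x^{on})+\beta_sV(x^{on})&&\text{(Theorem 2)}\\
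&\le\lambda(F+W)\le\lambda\,C(x,0)&&\text{(Theorem 1)}\\
&\le\lambda\rho\,C(x,y)&&\text{(Proposition 1).}
\end{aligned}
$$

The bound (1) follows from $\lambda\le(2-\alpha_s)(1+\gamma)$, which is strict when $\alpha_s<1$. The bound (3) follows because $\theta\le\kappa$ implies $\gamma\le2\kappa/(1+\alpha_g)$. ∎

## 6. Related Work

For server provisioning, Lin et al. [4] give a 3-competitive algorithm for convex costs and fractional server counts. Lu and Chen [6] reduce the problem with linear costs to ski rental. They add look-ahead to the break-even rule of Karlin et al. [3] and obtain the ratio $2-\alpha$. Tu et al. [8] extend this to convex consumption by slicing the workload. Appendices A and C are condensed forms of these arguments, and we claim no new idea in them.

For generator scheduling, Lu et al. [5] introduce CHASE, its counter and the division of demand into shares. Their guarantee already includes the ratio $\rho$ obtained by using only external supply. Without look-ahead, CHASE is essentially the work function algorithm for a two-state metrical task system [2]. Azar, Feige and Nath [1] analyze that algorithm by matching its moves with those of the offline optimum. Zhai et al. [9] use a potential function for a continuous variant. Menati et al. [7] obtain a better ratio with look-ahead by changing the algorithm, and they retain the critical segments. In contrast, Theorem 2 involves no offline optimum.

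For the joint problem, the proof in [8] is the only earlier proof of (1) that we know. Versions of the inequalities (2) appear in its Appendices E and F, and its Appendix E also splits the rise of the counter at the switch-on time. Our additions are the grid-only comparison for CHASE and the common estimate for the two ends of a run. We bypass, and do not reprove, the bound for CHASE against the best generator schedule [8, Theorem 7].

## 7. Conclusions

The guarantee for DCMON follows from three comparisons with grid-only operation: one for the offline schedule, one for the servers and one for the generators.

The proof also shows a limitation of this guarantee. By Proposition 1 and Theorem 1, GCSR with all generators off is already $\rho(2-\alpha_s)$-competitive. Thus (1) does not account for the savings from on-site generation measured in [8]. A worst-case explanation of those savings would have to avoid paying the factor $\rho$ at the outset.

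## Appendix

### A. Proof of Theorem 1

**One server.** Fix a server $i$ that is busy at some time. GCSR never starts the others. A *gap* is a maximal run of idle slots in $[1,T+1]$ that follows a busy slot. It is *long* if its total running cost is at least $\beta_s$, and *short* otherwise. The last gap contains $T+1$, so it is long. Let $n_i$ be the number of long gaps, and let $F_i$ be the total running cost of the busy slots and the short gaps.

Any $0/1$ schedule that is on in all busy slots pays at least $F_i+n_i\beta_s$ in running and startup costs. Indeed, it pays for the busy slots and for a first startup. For each gap but the last, it also pays either the whole running cost or a restart.

GCSR stays on through every short gap. In a long gap starting at $t_0$, let $\tau$ be the slot in which the accumulated running cost first reaches $\beta_s$. GCSR switches off at $\max\{t_0,\tau-w\}$ and stays off for the rest of the gap. It therefore makes exactly $n_i$ startups. If it is on at all in this gap, it pays for the slots $t_0,\dots,\tau-1$ except the last $w$. This costs less than

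$$
\beta_s-w\,d_{\min}P_{\min}\le(1-\alpha_s)\beta_s.
$$

Its total running cost is thus at most $F_i+(1-\alpha_s)n_i\beta_s$.

**All servers.** Set $F=E(0)+\sum_iF_i$ and $W=\beta_s\sum_in_i$. If $x=\sum_iz_i$ with each $z_i$ a $0/1$ schedule, then

$$
E(x)\le E(0)+\sum_i\sum_{t=1}^Tk_i(t)z_i(t),\qquad V(x)\le\sum_iV(z_i).
$$

The first inequality holds because $k_i(t)$ is nondecreasing in $i$, and the second because $[\cdot]^+$ is subadditive. Applied to the schedules of GCSR, they give the two upper bounds of the theorem.

For a feasible $x$, take $z_i(t)=\mathbf 1[x(t)\ge i]$. Both inequalities then become equalities, and $z_i$ is on whenever server $i$ is busy. Hence $C(x,0)\ge F+W$. ∎

### B. Proof of Theorem 2

**Reduction to one generator.** In each slot, $\sum_ie_iy_i\le\min\{e,Ly^{on}\}$. Also $V(y^{on})\le\sum_iV(y_i)$. Therefore

$$
C(x,y^{on})-C(x,0)\le\sum_{i=1}^N\Big(\beta_gV(y_i)-\sum_{t=1}^Tr_i(t)y_i(t)\Big).
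$$

Call the $i$-th term the *loss* of generator $i$. Since $\sum_{i,t}h_i(t)\le E(x)$, it suffices to bound this loss by $\gamma_\omega\sum_th_i(t)$. We drop the index $i$ and write $h(j,k]=\sum_{j<t\le k}h(t)$, and likewise $r(j,k]$.

The generator is off whenever $S=0$. So let $t_0<t_1$ be consecutive zeros of $S$ in $[0,T+1]$, and put $H=h(t_0,t_1-1]$. It suffices to show that the loss between $t_0$ and $t_1$ is at most $\gamma_\omega H$.

**The run.** If $S$ does not reach $\beta_g$ between $t_0$ and $t_1$, the generator stays off and loses nothing. Otherwise, let $u$ and $v$ be the first and last slots there with $S=\beta_g$. Algorithm 2 switches on in the first slot after $t_0$ whose window contains $u$. It switches off in the first slot after $v$ whose window contains $t_1$. Thus the generator is on exactly during $(s,f]$, where

$$
s=\max\{t_0,\ u-\omega-1\},\qquad f=\max\{v,\ t_1-\omega-1\}.
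$$

For $t_0<t<t_1$ the counter is positive, so $S(t)\le S(t-1)+r(t)$. Hence $r(j,k]\ge S(k)-S(j)$ whenever $t_0\le j\le k<t_1$. For such $j$ and $k$, the inequalities (2) with $y=1$ give

$$
h(j,k]\ge\frac{S(k)-S(j)}{\theta}, \tag{4}
$$

$$
h(j,k]\ge\frac{S(k)-S(j)+(k-j)c_m}{\kappa}. \tag{5}
$$

The loss of the run is

$$
\beta_g-r(s,f]\le A+B,\qquad\text{where}\quad A=S(s),\quad B=\beta_g-S(f).
$$

**The two ends.** If $A>0$, then $s\ne t_0$, so $u-s=\omega+1$. Apply (4) to $(t_0,s]$ and (5) to $(s,u]$. Since $S(u)\ge S(s)$, we get

$$
H\ge\frac A\theta+\frac{\omega c_m}\kappa.
$$

If $B>0$, then $f\ne v$, so $t_1-1-f=\omega$. Apply (4) to $(t_0,v]$ and (5) to $(f,t_1-1]$. Since $S\ge0$ and $\theta\le\kappa$, we get

$$
H\ge\frac{\beta_g}\theta+\frac{\omega c_m-S(f)}\kappa\ge\frac B\theta+\frac{\omega c_m}\kappa.
$$

Both $A$ and $B$ lie in $[0,\beta_g]$. So each $X\in\{A,B\}$, whether zero or not, satisfies

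$$
H\ge X\Big(\frac1\theta+\frac{\omega c_m}{\kappa\beta_g}\Big)=\frac{2X}{\gamma_\omega}.
$$

Hence $A+B\le\gamma_\omega H$. ∎

### C. Proof of Proposition 2

We may assume $\Delta_s>w+1$, since otherwise the claimed bound is below $1$. Take $p\equiv P_{\min}$ and $d_t(x)=d_{\min}x$. Scale the costs so that a server costs $1$ per slot and $\Delta_s$ to start. All workloads are $0$ or $1$, and $a(1)=1$.

After each busy slot, the adversary supplies idle slots until the algorithm has no server on. If this never happens, the ratio is unbounded. Otherwise, suppose that the algorithm first keeps a server on for $\delta\ge0$ idle slots. When it switches off, the adversary makes the first slot beyond the current window busy. The resulting gap has $\delta+w+1$ slots.

Over this gap and the busy slot that ends it, the algorithm pays at least $\delta+\Delta_s+1$. An offline schedule pays $\min\{\delta+w+1,\Delta_s\}+1$. The excess is at least $\Delta_s-w-1$, and the offline cost is at most $\Delta_s+1$. Repeating the construction makes the cost of slot 1 negligible, so the competitive ratio is at least

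$$
1+\frac{\Delta_s-w-1}{\Delta_s+1}=2-\frac{w+2}{\Delta_s+1}\ge2-\alpha_s-\frac2{\Delta_s}.\qquad∎
$$
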